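# Re-identification Risk Governs the Worst-Case Coverage of Conformal Prediction From Surveys Without Cluster Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Public-use survey files often omit cluster identifiers. A random split then puts members of one cluster in both the training and calibration sets, and conformal prediction can undercover. We show that the worst-case loss is governed by $\kappa$, the best probability of guessing a calibration record's cluster from its covariates and the training data with identifiers. Suppose that clusters are selected by a negatively associated design, generate their data independently, and admit unbiased weights for the target population. Then, for every learner that outputs intervals and any dependence within clusters, a miscoverage $\mu>\bar\alpha$ must satisfy
$$\mu-\bar\alpha-\bar\alpha\log(\mu/\bar\alpha)\le 2\kappa .$$
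Here $\bar\alpha$ is the nominal level $\alpha$ plus terms for the largest cluster weight and for weight estimation. The curve is asymptotically exact as $\alpha$ and $\kappa$ tend to zero proportionally. In that regime, no procedure without identifiers avoids the loss unless it pays a matching excess length on independent data. For independently drawn clusters, we also turn undercoverage into an explicit re-identification attack, which refits the procedure on two runs of the survey with identifiers.

## 1 Introduction

National health surveys interview many people in each of a limited number of places. These places, the primary sampling units (PSUs), are often withheld from the public file for confidentiality. Lee, Jung and Hong (2026) encounter this problem when predicting current outcomes from historical NHANES data. Their weighted conformal guarantee assumes that there is no within-cluster dependence, and they name that assumption as a main limitation. Lacking geographic identifiers, they split the file by person. This raises a basic question: when can prediction intervals calibrated on a clustered sample be trusted if the clusters are unknown?

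There are two difficulties. First, the fitted score depends on the calibration set, because the two halves of the split share PSUs. A flexible learner can pick up local effects that help on the calibration records and nowhere else. Second, the analyst cannot in general detect the problem, since a clustered file can have exactly the law of an i.i.d. sample from a randomly chosen population.

Weighted conformal prediction (Tibshirani et al., 2019) has been adapted to survey designs by Wieczorek (2023) and Bhattacharyya and Barber (2024). Methods for clustered data use the identifiers (Dunn et al., 2023; Lee, Barber and Willett, 2023; Luo, 2026), and Noonan (2026) analyzes a fixed score. Luo reports coverage as low as 0.823, at nominal level 0.90, when cluster samples are split by unit. In federated learning the corresponding loss is called the participation gap (Yuan et al., 2022). Existing bounds on it depend on the complexity of the model class (Hu et al., 2023) or on the information retained by the algorithm (Wang et al., 2025). It is also known that a classifier can inflate record-wise accuracy by recognizing subjects (Chaibub Neto et al., 2019). The closest work, *Quantifying Identity Leakage* (2026), relates that inflation to re-identification accuracy, but sets aside the worst case over learners as degenerate.

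This paper determines that worst case for prediction intervals, under the sampling and weighting assumptions of Section 3. To our knowledge, it gives the first coverage guarantee for a split that ignores clusters and restricts neither the learner's complexity nor the within-cluster dependence of outcomes. Our contributions are as follows. First, we prove a finite-sample bound in terms of the re-identification rate $\kappa$ for negatively associated designs, and a weaker bound for any design with a bounded variance factor. Second, we prove a converse for individual surveys: with exact, regular weights and training data in every sampled PSU, a nonvanishing $\kappa$ always permits undercoverage. Third, we show that the bound is exact in the small-error limit and has the right order at fixed levels below $1/2$. These lower bounds extend to all procedures without identifiers, as a trade-off with length. Fourth, for independently drawn PSUs, we replace $\kappa$ by the success rate of one explicit attack.

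More broadly, identifiers are withheld so that respondents cannot be traced to their PSUs. Our results show that when the covariates do not allow such tracing, the analyst loses little coverage by ignoring the PSUs. The same inequality controls record-wise holdout error for bounded regression losses.

Section 2 gives background, and Section 3 sets out the framework. Section 4 describes the procedure, and Section 5 states the results. All proofs are in the supplement.

## 2 Background

### 2.1 Weighted Conformal Prediction

A real-valued score $\mathcal S(x,y)$ and a weight function are fitted on a training set $\mathcal D_{\rm tra}$. Each record in the calibration set $\mathcal D_{\rm cal}$ receives a score $s_i=\mathcal S(X_i,Y_i)$ and a weight $\widehat w_i\ge0$. For $\alpha\in(0,1)$, put
$$\widehat t_\alpha=\inf\Big\{t:\sum_{i\in\mathcal D_{\rm cal}}\widehat w_i\big(\mathbf 1\{s_i>t\}-\alpha\big)\le0\Big\},\qquad \widehat C_\alpha(x)=\{y:\mathcal S(x,y)\le\widehat t_\alpha\}.\tag{1}$$
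The threshold is $-\infty$ if the total weight is zero. Otherwise, (1) is the single-stratum threshold that Lee, Jung and Hong use for NHANES.

### 2.2 Negatively Associated Sampling Designs

A family of random variables is *negatively associated* (NA) if $\operatorname{Cov}(f,g)\le0$ whenever $f$ and $g$ are increasing functions of disjoint subfamilies. Inclusion indicators are NA under Poisson, simple random, rejective and Sampford sampling, and under their stratified versions (Joag-Dev and Proschan, 1983; Brändén and Jonasson, 2012). We use two known facts.

**(N1)** (Joag-Dev and Proschan, 1983.) Indicators of disjoint events are NA. A union of independent NA families is NA. Applying a decreasing function to every member preserves NA. For NA indicators, $\mathbb E\prod_j(1-\eta_j)\le\prod_j(1-\mathbb E\eta_j)$.

**(N2)** (Shao, 2000, Theorem 1.) Let $Z_1,\dots,Z_n$ be bounded and NA, and let $Z_1^*,\dots,Z_n^*$ be independent with the same marginals. For every nondecreasing convex $f$,
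$$\mathbb E f\Big(\max_{k\le n}\sum_{j\le k}Z_j\Big)\le\mathbb E f\Big(\max_{k\le n}\sum_{j\le k}Z^*_j\Big).$$

## 3 Weighted Conformal Prediction Without Cluster Identifiers

### 3.1 Survey Framework and Objectives

There are $M$ PSUs. Let $I_c$ indicate that PSU $c$ is sampled, with $\pi_c=\mathbb EI_c>0$. If sampled, the PSU contributes a block $B_c=(T_c,V_c)$, consisting of finite unordered collections of training and calibration records. A calibration record contains covariates $X_i$, an outcome $Y_i\in\mathbb R$ and an ideal weight $w_i\ge0$, which may be unknown. All variables take values in standard Borel spaces.

The analyst receives the pooled sets $\mathcal D_{\rm tra}$ and $\mathcal D_{\rm cal}$, with no PSU labels. The analyst also has $\mathcal D_2$, which holds the current covariate sample and any random seeds. The aim is to cover $Y$ for a test point $(X,Y)$ from the target population $Q$.

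Let $\mathcal T$ be the $\sigma$-field generated by $I=(I_c)_c$, the sampled $T_c$ and $\mathcal D_2$. A *learner* is any $\mathcal T$-measurable choice of score and weight function. It is an *interval learner* if $\{y:\mathcal S(x,y)\le t\}$ is always an interval, possibly empty or unbounded. Absolute residuals and conformalized quantile regression qualify, whatever model they are built on.

### 3.2 Assumptions

**Assumption 1 (Independence between PSUs).** The blocks $B_1,\dots,B_M$, the vector $I$, the data $\mathcal D_2$ and the test point are mutually independent.

Nothing is assumed within a block. It may contain further sampling stages, dependent nonresponse and arbitrary shared effects. Splitting records by independent coin tosses preserves the assumption. Sampling PSUs with replacement is covered by treating each draw as a PSU with $I_c=1$.

**Assumption 2 (Unbiased ideal weights).** For every bounded measurable $f$,
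$$\mathbb E\sum_{i\in\mathcal D_{\rm cal}}w_if(X_i,Y_i)=\int f\,dQ.$$

In a two-wave superpopulation model with overlap, ignorable nonresponse and a stable law of $Y$ given $X$, this holds for the usual weights. These are normalized inverse-probability weights multiplied by the covariate density ratio. Without temporal shift, $Q$ may be a fixed finite population.

**Assumption 3 (First-stage design).** The indicators $I_1,\dots,I_M$ are NA.

### 3.3 The Re-identification Rate

Consider an intruder who knows the law of the survey and sees the training records with their PSU labels. The intruder is shown the covariates of a calibration record and must name its PSU. The *re-identification rate* is the best weighted probability of success,
$$\kappa=\sup_{\widehat c}\ \mathbb E\sum_cI_c\sum_{i\in V_c}w_i\mathbf 1\{\widehat c(X_i)=c\}\in(0,1],$$
where $\widehat c$ ranges over $\mathcal T$-measurable rules. The intruder does not see the record's outcome.

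We also need the largest PSU weight and the weight error:
$$W_c=\sum_{i\in V_c}w_i,\qquad \delta=\mathbb E\max_cI_cW_c,\qquad \varepsilon=\mathbb E\sum_{i\in\mathcal D_{\rm cal}}|\widehat w_i-w_i|,\qquad \bar\alpha=\alpha+\delta+2\varepsilon.$$
With $m$ sampled PSUs of equal weight, $\delta=1/m$. Since (1) is scale invariant, the estimated weights may be rescaled by any positive $\mathcal T$-measurable factor when computing $\varepsilon$.

Finally, define random measures $P_c$ and $\bar P$ by
$$P_cf=\mathbb E\Big[\sum_{i\in V_c}w_if(X_i,Y_i)\Bigm|T_c\Big],\qquad \bar P=\sum_cI_cP_c .$$
Calibration targets $\bar P$. Although $\mathbb E\bar P=Q$, the learner can adapt to the difference between the two.

## 4 Proposed Methods

For $a,k>0$, let
$$\Psi(a,k)=\inf_{0<r<1}\frac{k-a\log(1-r)}{r}.\tag{2}$$
Equivalently, $\Psi(a,k)$ is the root $\mu>a$ of $\mu-a-a\log(\mu/a)=k$, and the infimum is attained at $r=1-a/\mu$. The function is continuous, increasing and homogeneous of degree one. The inequality $e^s\ge1+s+s^2/2$, with $s=\sqrt{2k/a}$, gives $\Psi(a,k)\le a+\sqrt{2ak}+k$.

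**(a) Bounding the re-identification rate.** Obtain upper bounds on $\kappa$, $\delta$ and $\varepsilon$. If no bound on $\kappa$ is available, enforce one by coarsening or perturbing the calibration and test covariates, as in Proposition 2.

**(b) Choice of level.** For target miscoverage $\beta$, choose $\alpha$ so that $\Psi(\bar\alpha,2\kappa)\le\beta$ at these upper bounds. If no such $\alpha$ exists, report $\mathbb R$.

**(c) Construction of the prediction set.** Fit any interval learner to all training records and report (1).

By Theorem 1, the result has coverage at least $1-\beta$ under Assumptions 1–3.

## 5 Theoretical Guarantees

### 5.1 Coverage Bounds

**Theorem 1 (Coverage without identifiers).** *Under Assumptions 1–3, the following hold.*

*(a) Every interval learner satisfies*
$$\mathbb P\{Y\notin\widehat C_\alpha(X)\}\le\Psi(\bar\alpha,2\kappa)\le\bar\alpha+2\sqrt{\bar\alpha\kappa}+2\kappa.$$

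*(b) If $Y$ has $K$ categories, every learner has miscoverage at most $\Psi(\bar\alpha,K\kappa)$.*

*(c) Let $\ell(x,y)\in[0,1]$ be a $\mathcal T$-measurable loss that is quasi-convex in $y$. If $a>0$ and $\mathbb E\sum_{i\in\mathcal D_{\rm cal}}w_i\ell(X_i,Y_i)\le a$, then $\mathbb E\ell(X,Y)\le\Psi(a,2\kappa)$.*

The bound involves no intraclass correlation, covariate dimension or stability parameter. It holds even when all outcomes in a PSU are identical. At $\bar\alpha=0.1$, it is about $0.121$ for $\kappa=0.001$ and $0.177$ for $\kappa=0.01$.

Some restriction on the shape of the sets is necessary. Suppose there are no covariates, and each of $m$ equally weighted PSUs has a single uniformly distributed outcome shared by its training and calibration records. Then $\kappa=1/m$. Yet the set of training outcomes covers every calibration record and has population coverage zero.

**Proposition 2 (Bounds on $\kappa$).** *Suppose Assumptions 1 and 2 hold, and let $\Phi$ be the standard normal distribution function.*

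*(a) If the covariate marginal of every $P_c$ is at most $bQ_X$, then $\kappa\le b$.*

*(b) If the calibration covariates take values in a fixed set of size $K$, then $\kappa\le K\delta$.*

*(c) Suppose $\|X\|_2\le1$ and $\delta<1$. After independent $N(0,\sigma^2\mathrm{Id})$ noise is added to the calibration and test covariates, $\kappa\le\Phi\{\Phi^{-1}(\delta)+1/\sigma\}$.*

With $\sigma=\{\log(1/\delta)\}^{-1/2}$, both $\sigma$ and $\kappa$ vanish as $\delta\to0$. Under Assumptions 1–3 and $\varepsilon\to0$, this makes every interval learner asymptotically valid in any dimension.

Negative association can be dropped at the cost of a weaker bound.

**Theorem 3 (General first-stage designs).** *Suppose Assumptions 1 and 2 hold, and that $\operatorname{Var}(\sum_{c\in A}I_c)\le D\sum_{c\in A}\pi_c$ for every set $A$ of PSUs. Then every interval learner satisfies*
$$\mathbb P\{Y\notin\widehat C_\alpha(X)\}\le\bar\alpha+3\sqrt{(D+1)\kappa}\,\{2+\log(1/\kappa)\}.$$

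### 5.2 Necessity and Optimality

Let $W=\sum_cI_cW_c$. The next result quantifies the familiar strategy of recognizing a cluster and looking up its outcome.

**Theorem 4 (Necessity of a small $\kappa$).** *Take any survey satisfying Assumptions 1 and 2 in which $\widehat w_i=w_i$ and every $T_c$ is nonempty. Let $\alpha\le1/2$. One can append a new outcome variable, without changing $\kappa$, for which an interval learner that is given no identifiers has miscoverage at least*
$$\alpha+\alpha\kappa-4\sqrt{\delta+\mathbb E|W-1|}.$$
*The target law of the new outcome is the one determined by Assumption 2.*

Consider a sequence of such surveys with $\alpha$ fixed, $D$ bounded, $\delta\to0$ and $\mathbb E|W-1|\to0$. By Theorems 3 and 4, coverage is asymptotically valid for all interval learners, and all outcomes that leave $\kappa$ unchanged, **if and only if $\kappa\to0$**.

We next show that the bound in Theorem 1(a) cannot be improved in the small-error limit, even by abandoning conformal prediction. Write $|C|$ for Lebesgue measure. Let $L^*(P,\alpha)$ be the infimum of $\mathbb E_P|C(X)|$ over interval rules with miscoverage at most $\alpha$ under $P$.

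**Theorem 5 (Optimality).** *Consider either of two regimes:*

- *(A) $a>0$ and $\gamma\in(0,1)$ are fixed, $\alpha=a/N$, and $\beta=(1-\gamma)\Psi(\alpha,2/N)$;*
- *(B) $\alpha\in(0,1/2)$ is fixed, and $\beta=\alpha+\frac12\sqrt{\alpha/N}$.*

*For all large $N$, there is a survey satisfying Assumptions 1–3, with $\kappa=1/N$, $\varepsilon=0$ and $\delta$ arbitrarily small, that has the following properties.*

*(a) Some interval learner, given no identifiers, has miscoverage at least $\beta$.*

*(b) Conditional on a random population $P_U$ with covariate marginal $Q_X$, the released file is an i.i.d. sample of Poisson size from $P_U$. Every procedure $\widehat C$ based on this file and on $Q_X$ satisfies*
$$\mathbb P\{Y\notin\widehat C(X)\}+\mathbb E\big[|\widehat C(X)|-L^*(P_U,\alpha)\big]\ge\beta.$$

The second term in (b) is the average excess length when the records really are independent. A procedure that is efficient on these independent samples therefore suffers the full loss on the clustered one.

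### 5.3 An Explicit Re-identification Attack

The intruder in Section 3.3 knows the population. In a fixed finite population with distinct covariate vectors, such an intruder always succeeds. We now replace this intruder by one who only reruns the analyst's code. The construction uses the paired samples of Steinke and Zakynthinou (2020) and Wang et al. (2025), and subsample influence estimates in the spirit of Feldman and Zhang (2020). Unlike the loss-based membership attacks of Yeom et al. (2018), it does not see the target's outcome.

Let $I_c\equiv1$. The intruder holds two independent runs of the survey, $(B_c^+)_c$ and $(B_c^-)_c$, with identifiers.

1. Draw $R=32M$ independent uniform sign vectors $\xi^1,\dots,\xi^R\in\{\pm1\}^M$.
2. For each such vector $\xi$, run (1), including training, on the pooled blocks $(B_c^{\xi_c})_c$. Call the result $\widehat C(\cdot\,;\xi)$.
3. Given $x$, compute
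$$b_c(x)=\sup_y\Big|\frac1R\sum_{j=1}^R\xi^j_c\,\mathbf 1\{y\notin\widehat C(x;\xi^j)\}\Big|.$$
4. Guess $c$ with probability proportional to $b_c(x)^2$, or arbitrarily if all $b_c(x)$ vanish. Guess the run by a coin toss.

The targets are fresh calibration records from the $2M$ blocks, drawn from their conditional laws given $T_c^\pm$ and weighted by $w_i/2$. Let $\kappa_{\rm att}$ be the expected total weight of the targets whose block is named correctly.

**Theorem 6 (Undercoverage yields an attack).** *Under Assumptions 1 and 2 with $I_c\equiv1$, every interval learner satisfies*
$$\mathbb P\{Y\notin\widehat C_\alpha(X)\}\le\bar\alpha+\sqrt{72\,\kappa_{\rm att}}.$$

A fixed coverage deficit beyond $\bar\alpha$ thus identifies one block out of $2M$ with probability bounded away from zero, however large $M$ is.

## 6 Conclusion

Under the stated sampling assumptions, the worst-case cost of ignoring clusters is governed by how well the covariates reveal them. Dependence among outcomes alone cannot invalidate prediction intervals when this re-identification rate is small.

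Several limitations remain. The bounds are marginal and worst-case, and they can be large with only a few dozen PSUs. We do not derive rates for the weight error $\varepsilon$ under clustering. Assumption 1 excludes dependence between blocks, including the weak dependence created by splitting a file into exact halves. Tuning on the training records is unrestricted, but selecting a score with the calibration records is not covered.

## References

Bhattacharyya, A. and Barber, R. F. (2024). Group-weighted conformal prediction. arXiv:2401.17452.

Brändén, P. and Jonasson, J. (2012). Negative dependence in sampling. *Scand. J. Stat.* 39, 830–838.

Chaibub Neto, E. et al. (2019). Detecting the impact of subject characteristics on machine learning-based diagnostic applications. *npj Digit. Med.* 2, 99.

Dunn, R., Wasserman, L. and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *J. Amer. Statist. Assoc.* 118.

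Feldman, V. and Zhang, C. (2020). What neural networks memorize and why. *NeurIPS*.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 752–772.

Hu, X., Li, S. and Liu, Y. (2023). Generalization bounds for federated learning: fast rates, unparticipating clients and unbounded losses. *ICLR*.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* 11, 286–295.

Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.

Lee, C., Jung, S. and Hong, H. G. (2026). Predicting current outcomes from historical survey data with weighted conformal prediction. arXiv:2606.10563.

Lee, Y., Barber, R. F. and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.

Luo, P. (2026). GeoUniCP: Geographic conformal prediction whose validity follows the observation design. arXiv:2612.12519.

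Noonan, A. (2026). The exceedance design effect. arXiv:2608.21262.

*Quantifying Identity Leakage in Repeated-Measurement Machine Learning* (2026). arXiv:2612.19212.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* 13, 343–356.

Steinke, T. and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.

Tibshirani, R. J., Barber, R. F., Candès, E. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Wang, Z., Long, C. and Mao, Y. (2025). Generalization in federated learning: a conditional mutual information framework. arXiv:2503.04091.

Wieczorek, J. (2023). Design-based conformal prediction. arXiv:2303.01422.

Yeom, S., Giacomelli, I., Fredrikson, M. and Jha, S. (2018). Privacy risk in machine learning: analyzing the connection to overfitting. *IEEE CSF*.

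Yuan, H., Morningstar, W., Ning, L. and Singhal, K. (2022). What do we mean by generalization in federated learning? *ICLR*.

---

# Supplement

For a finite measure $\nu$, write $\|\nu\|$ for its total mass. For a random prediction set $C$, which may depend on all the data, put
$$\mu(C)=\mathbb E\,Q\{(x,y):y\notin C(x)\},\qquad a(C)=\mathbb E\,\bar P\{(x,y):y\notin C(x)\}.$$
Thus $\mu(C)$ is the miscoverage. Half-lines may be open or closed, and include $\emptyset$ and $\mathbb R$.

## S1 Proof of Theorem 1

The first lemma adapts the swapping argument of Bhattacharyya and Barber (2024) to blocks with random weights.

**Lemma S1.** *Under Assumptions 1 and 2, every learner satisfies $a(\widehat C_\alpha)\le\bar\alpha$.*

*Proof.* We may assume $\varepsilon<\infty$. Given $\mathcal T$, the sampled $V_c$ are independent. Let $V_c'$ be conditionally independent copies, and mark quantities computed from them with primes. Sums and maxima run over sampled PSUs. Put
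$$\widehat W_c=\sum_{i\in V_c}\widehat w_i,\qquad G_c(t)=\sum_{i\in V_c}\widehat w_i(\mathbf 1\{s_i>t\}-\alpha),\qquad G=\sum_cG_c.$$
Each $G_c$ is nonincreasing and right-continuous on $[-\infty,\infty)$, with values in $[-\alpha\widehat W_c,(1-\alpha)\widehat W_c]$.

Let $\widehat t^{\,c}$ be the threshold after $V_c$ is replaced by $V_c'$. Then
$$G(\widehat t^{\,c})\le G_c(\widehat t^{\,c})-G'_c(\widehat t^{\,c})\le\Delta:=(1-\alpha)\max_e\widehat W_e+\alpha\max_e\widehat W_e'.$$
Hence $\widehat t^{\,c}\ge\widetilde t:=\inf\{t:G(t)\le\Delta\}$ for every $c$. Exchanging $V_c$ and $V_c'$ in the $c$th term gives
$$\mathbb E\sum_cG_c'(\widehat t_\alpha)=\mathbb E\sum_cG_c(\widehat t^{\,c})\le\mathbb EG(\widetilde t)\le\mathbb E\Delta\le\delta+\varepsilon.$$
Replacing $\widehat w_i$ by $w_i$ in $G_c'$ changes the left side by at most $\varepsilon$, and turns it into $a(\widehat C_\alpha)-\alpha$. ∎

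The main inequality bounds the deficit of a random measure on half-lines by its largest component.

**Lemma S2.** *Let $I$ be NA. Let $\nu_1,\dots,\nu_M$ be independent random measures on $\mathbb R$ with finite expected masses, independent of $I$. Put $\widehat\nu=\sum_cI_c\nu_c$ and $\bar\nu=\mathbb E\widehat\nu$. For $r\in(0,1)$ and $\theta=-\log(1-r)$,*
$$\mathbb E\sup_H\{r\bar\nu(H)-\theta\widehat\nu(H)\}\le\mathbb E\max_cI_c\|\nu_c\|,$$
*where $H$ ranges over lower half-lines. The same holds for upper half-lines.*

*Proof.* **Step 1: reduction to counts.** Let $A_c=\|\nu_c\|$. Given the measures, draw independent $Y_c\sim\nu_c/A_c$, with $Y_c=0$ if $A_c=0$. For $u>0$, define
$$N_u(H)=\sum_cI_c\mathbf 1\{A_c>u,\ Y_c\in H\},\qquad m_u=\mathbb EN_u,$$
$$L_u=m_u(\mathbb R),\qquad p_u=\mathbb P\{N_u(\mathbb R)\ge1\}.$$
The conditional mean of $\int_0^\infty N_u\,du$, given $I$ and the $\nu_c$, is $\widehat\nu$. Jensen's inequality therefore gives
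$$\mathbb E\sup_H\{r\bar\nu(H)-\theta\widehat\nu(H)\}\le\int_0^\infty\mathbb E\sup_H\{rm_u(H)-\theta N_u(H)\}\,du.\tag{S1}$$
Also,
$$\int_0^\infty L_u\,du=\|\bar\nu\|,\qquad\int_0^\infty p_u\,du=\mathbb E\max_cI_c\|\nu_c\|.\tag{S2}$$
This step holds for any design and any $r,\theta\ge0$.

It remains to bound the integrand in (S1) by $p_u$. The supremum may be restricted to $\emptyset$ and closed half-lines with rational endpoints. By monotone convergence, it suffices to treat finitely many endpoints. These cut $\mathbb R$ into consecutive cells $E_1,\dots,E_n$.

**Step 2: negative association.** Put $J_{ck}=\mathbf 1\{A_c>u,\ Y_c\in E_k\}$ and $\eta_{ck}=I_cJ_{ck}$. The family $J$ is NA by (N1). We claim that $\eta$ is NA.

Let $f$ and $g$ be increasing functions of disjoint sets of coordinates of $\eta$. Given $J$, each $I_c$ enters at most one coordinate. Since $I$ is NA and independent of $J$,
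$$\mathbb E[fg\mid J]\le\mathbb E[f\mid J]\,\mathbb E[g\mid J].$$
The two factors are increasing functions of disjoint sets of coordinates of $J$. Taking expectations proves the claim.

**Step 3: a maximal inequality.** List the NA variables $Z_{ck}=r\mathbb E\eta_{ck}-\theta\eta_{ck}$ in order of increasing $k$. Each value $rm_u(H)-\theta N_u(H)$ is a partial sum. By (N2) with $f(s)=s_+$, the expected supremum is at most $\mathbb ES^*$. Here $S^*\ge0$ is the largest partial sum, including the empty one, of independent copies $Z^*_{ck}$.

With $q=\mathbb E\eta_{ck}$, we have
$$\mathbb Ee^{Z^*_{ck}}=e^{rq}(1-rq)\le1.$$
The exponentiated partial sums thus form a nonnegative supermartingale, so $\mathbb P(S^*>s)\le e^{-s}$. Since also $S^*\le L_u$,
$$\mathbb ES^*\le1-e^{-L_u}.$$
Finally, (N1) gives $1-p_u\le\prod_{c,k}(1-\mathbb E\eta_{ck})\le e^{-L_u}$. Hence $\mathbb ES^*\le p_u$. Reflection gives the statement for upper half-lines. ∎

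We apply Lemma S2 separately at each covariate value, where the largest component is the intruder's best guess. The underlying principle, that a mixture whose components cannot be decoded is close to its mean, is familiar from channel resolvability (Han and Verdú, 1993).

**Lemma S3.** *Under Assumptions 1 and 2, there are measures $\nu_{c,x}$ on $\mathbb R$, determined by $(T_c,x)$, and a number $\rho\ge0$ with the following properties. Writing $\widehat\nu_x=\sum_cI_c\nu_{c,x}$ and $\bar\nu_x=\mathbb E\widehat\nu_x$,*
$$\rho+\int\|\bar\nu_x\|\,dQ_X=1,\qquad\rho+\int\mathbb E\max_cI_c\|\nu_{c,x}\|\,dQ_X\le\kappa.\tag{S3}$$
*Moreover, for every random set $C$, every $r\in[0,1]$ and every $\theta\ge0$,*
$$r\mu(C)-\theta a(C)\le\rho+\mathbb E\int(r\bar\nu_x-\theta\widehat\nu_x)\{\mathbb R\setminus C(x)\}\,dQ_X.\tag{S4}$$

*Proof.* By Lebesgue decomposition and disintegration of kernels (Kallenberg, 2017, Chapter 1), we may write, measurably in $T_c$,
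$$P_c(dx,dy)=Q_X(dx)\,\nu_{c,x}(dy)+P_c^{\perp}(dx,dy).$$
The covariate marginal of $P_c^\perp$ is carried by a $Q_X$-null set $O_c$ determined by $T_c$. Put $\rho=\mathbb E\sum_cI_c\|P_c^\perp\|$. The identity in (S3) and inequality (S4) follow from $\mathbb E\bar P=Q$.

For $e\ne c$, the measure $P_c$ is independent of $O_e$, and $\mathbb EP_c\le Q/\pi_c$. Hence $P_c(O_e\times\mathbb R)=0$ almost surely. Consider the rule that guesses a sampled $c$ when $x\in O_c$, and otherwise maximizes $I_c\|\nu_{c,x}\|$. Its success rate is the left side of the inequality in (S3). ∎

*Proof of Theorem 1.* The complement of an interval is the disjoint union of a lower and an upper half-line. Apply Lemma S2 to each of them in (S4), and then use (S3). For every random interval-valued $C$,
$$r\mu(C)+a(C)\log(1-r)\le2\kappa,\qquad0<r<1.\tag{S5}$$
Part (a) follows from (2) and Lemma S1.

For (b), regard $(X,Y)$ as the covariate and use a constant dummy outcome. Any prediction set then has sections $\emptyset$ or $\mathbb R$, so one half-line suffices. Thus (S5) holds with $2\kappa$ replaced by the re-identification rate from $(X,Y)$. That rate is at most $K\kappa$, because $x\mapsto\widehat c(x,y)$ is an admissible rule for each of the $K$ categories $y$. Lemma S1 completes the argument.

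For (c), apply (S5) to the intervals $\{y:\ell(x,y)\le v\}$ and integrate over $v\in(0,1)$. Since $\ell$ is $\mathcal T$-measurable, $\mathbb E\bar P\ell=\mathbb E\sum_{i\in\mathcal D_{\rm cal}}w_i\ell(X_i,Y_i)\le a$. ∎

## S2 Proof of Proposition 2

A rule partitions the covariate space into $\mathcal T$-measurable regions $F_c$. Its success rate is $\mathbb E\sum_cI_cP_c(F_c\times\mathbb R)$, which gives (a).

By conditional Jensen, $\mathbb E\max_cI_c\|P_c\|\le\delta$. Each covariate value therefore contributes at most $\delta$, which gives (b).

For (c), let $\Gamma=N(0,\sigma^2\mathrm{Id})$ and $\psi(p)=\Phi\{\Phi^{-1}(p)+1/\sigma\}$. The function $\psi$ is increasing and concave. By the Neyman–Pearson lemma, $N(x,\sigma^2\mathrm{Id})(F)\le\psi(\Gamma(F))$ whenever $\|x\|_2\le1$. Since $\mathbb E\sum_cI_c\|P_c\|=1$, Jensen's inequality bounds the success rate by
$$\mathbb E\sum_cI_c\|P_c\|\,\psi(\Gamma(F_c))\le\psi\Big(\mathbb E\sum_cI_c\|P_c\|\,\Gamma(F_c)\Big)\le\psi(\delta).\qquad∎$$

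## S3 Proof of Theorem 3

Use (S4) and (S1) with $r=\theta=1$. Fix $x$ and $u$, and write $N,m,L,p$ for the quantities in Step 1 of Lemma S2. We may assume $L>0$. Put $D'=D+1$ and $S=\sup_H\{m(H)-N(H)\}$, the supremum being over lower half-lines.

For a Borel set $E$, condition on the independent indicators $J_c=\mathbf 1\{A_c>u,\ Y_c\in E\}$. This gives
$$\operatorname{Var}N(E)\le Dm(E)+\sum_c\pi_c^2\operatorname{Var}J_c\le D'm(E).$$
The second-moment inequality then gives $p\ge L/(L+D')$.

We claim that, for every integer $j\ge1$,
$$\mathbb ES\le2^{-j}L+j\sqrt{2D'Lp}.\tag{S6}$$
If $L\le D'$, then $S\le L\le\sqrt{2D'Lp}$.

If $L>D'$, then $p\ge1/2$, and we use Rademacher–Menshov chaining. Put $H_0=\emptyset$. For $1\le k<2^j$, let $H_k$ be the smallest closed lower half-line with $m(H_k)\ge k2^{-j}L$. Comparing a closed half-line with the largest $H_k$ that it contains gives
$$S\le2^{-j}L+\max_k|m(H_k)-N(H_k)|.$$
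By the binary expansion of $k$, each $H_k$ is a union of at most one dyadic block from each of $j$ levels. The blocks at one level are disjoint, so the variances of their counts sum to at most $D'L$. The expected maximum is therefore at most $j\sqrt{D'L}$, which proves (S6).

The same bound holds for upper half-lines. By (S2), (S3) and Cauchy–Schwarz,
$$\iint L\,du\,dQ_X\le1,\qquad \rho+\iint\sqrt{Lp}\,du\,dQ_X\le\sqrt\kappa.$$
Hence $\mu(C)-a(C)\le2^{1-j}+2j\sqrt{2D'\kappa}$ for every interval-valued $C$. Take $j=1+\lfloor\frac12\log_2(1/\kappa)\rfloor$, so that $2^{-j}\le\sqrt\kappa$, and apply Lemma S1. ∎

## S4 Proof of Theorem 4

Fix a rule $\widehat c$ with success rate $\kappa'$ close to $\kappa$. We may assume that it names only sampled PSUs. We first allow the learner to see the training identifiers, and remove this at the end.

Give every record in PSU $c$ the new outcome $U_c$, where the $U_c$ are i.i.d. uniform on $(0,1)$ and independent of everything else. With $f(x)=U_{\widehat c(x)}$, use the score
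$$\mathcal S(x,y)=\max\Big\{\frac{f(x)-y}{f(x)},\ \frac{y-f(x)}{1-f(x)}\Big\}.$$
At level $t\in[0,1]$, its sublevel set is a subinterval of $[0,1]$ of length $t$. The miscoverage is therefore $\mathbb EZ$, where $Z=1-\max(\widehat t_\alpha,0)$.

Condition on everything except $U$, and suppose $W>0$. Let $q_{ce}$ be the fraction of calibration weight that lies in PSU $c$ and is attributed to PSU $e$. Put $k=\sum_cq_{cc}$ and $v=\max_cI_cW_c/W$. Correctly attributed records have score zero. The fraction of weight with score above $t\in[0,1]$ is thus
$$F(t)=(1-k)(1-t)+\sum_{c\ne e}q_{ce}\zeta_{ce},$$
where $\zeta_{ce}$ is a centered indicator that depends on $(U_c,U_e)$ and has mean zero given $U_e$. The terms indexed by $(c,e)$ and $(c',e')$ are uncorrelated unless $c=c'$ or $(c',e')=(e,c)$. Hence
$$\operatorname{Var}F(t)\le\frac14\Big\{\sum_c\Big(\sum_eq_{ce}\Big)^2+\sum_{c,e}q_{ce}q_{ec}\Big\}\le\frac v2.$$

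Let $z_0=\alpha(1+k)\le2\alpha\le1$. For $0<z\le z_0$,
$$\mathbb EF(1-z_0+z)=\alpha-\alpha k^2-(1-k)z\le\alpha-z(k^2/2+1-k)\le\alpha-z/2.$$
The event $Z<z_0-z$ implies $F(1-z_0+z)>\alpha$. By Chebyshev's inequality, its probability is at most $\min(1,2v/z^2)$. Integrating over $z$, the conditional mean of $Z$ is at least $\alpha(1+k)-2\sqrt{2v}$. This also holds when $W=0$, with $k=v=0$.

Put $\omega=\mathbb E|W-1|\le2$. Unconditionally, $\mathbb Ek\ge\kappa'-\omega$ and $\mathbb Ev\le\delta+\omega$. Therefore
$$\mathbb EZ\ge\alpha+\alpha\kappa'-\omega/2-2\sqrt{2(\delta+\omega)}\ge\alpha+\alpha\kappa'-3.6\sqrt{\delta+\omega}.$$

To remove the identifiers, replace $U_c$ by
$$U_c^{(n)}=\frac1n\Big(\lfloor nU_c\rfloor+\frac c{M+1}\Big).$$
The learner can read $c$ from this value. Since every $T_c$ is nonempty, it recovers $I$ and the sampled $T_c$, and so can evaluate $\widehat c$. The intruder gains only independent randomness, so $\kappa$ is unchanged.

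Under the new target, an interval of length $t$ has conditional coverage at most $t+1/n$ given $X$. As $n\to\infty$, the calibration scores converge almost surely, and hence so does the threshold. By bounded convergence, the lower limit of the miscoverage is at least $\mathbb EZ$. Since $\delta>0$, taking $n$ large and $\kappa'$ close to $\kappa$ proves the theorem. ∎

## S5 Proof of Theorem 5

**Step 1: one stratum.** For $N$ i.i.d. uniform variables on $(0,1)$, we construct an interval $C\subseteq[0,1]$, depending only on their order statistics, such that for large $N$,
$$\mathbb E\,\#\{c:U_c\notin C\}<\alpha N,\qquad\mathbb E(1-|C|)>\beta.\tag{S7}$$

*Regime (A).* Let $\Pi(t)$ be a unit-rate Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$. For $r\in(0,1)$, put $\theta=-\log(1-r)$ and $\lambda=\theta/r>1$. The process $\exp\{rt-\theta\Pi(t)\}$ is a mean-one martingale with no upward jumps, and it tends to zero. By optional stopping, the logarithm of its supremum is standard exponential. Thus
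$$h(\lambda):=\mathbb E\max_{k\ge0}(\Gamma_{k+1}-\lambda k)=1/r.$$
Let $K$ be the maximizer, which is almost surely unique. Evaluating at $K$ shows that $h(\lambda')\ge h(\lambda)-(\lambda'-\lambda)\mathbb EK$ for all $\lambda'>1$. Hence $\mathbb EK$ is finite, and
$$\mathbb EK=-h'(\lambda)=\Big(\frac r{1-r}-\theta\Big)^{-1}.$$
As $r$ varies, this takes every value $b>0$. For the corresponding $r$, (2) gives
$$\mathbb E\Gamma_{K+1}=(1+\theta b)/r\ge\Psi(b,1).$$

Choose $b<a/2$ so that $2\Psi(b,1)>(1-\gamma)\Psi(a,2)=N\beta$. Let $K_0$ be the maximizer over $k\le k_0$. Then $K_0\le K$, with equality once $k_0\ge K$. By Fatou's lemma, we can fix $k_0$ so that $2\mathbb E\Gamma_{K_0+1}>(1-\gamma)\Psi(a,2)$.

Now let $K^{(N)}$ maximize $NU_{(k+1)}-\lambda k$ over $0\le k\le k_0$, and take $U_{(K^{(N)}+1)}$ as the left endpoint of the closed interval $C$. Choose the right endpoint symmetrically. Under the representation $U_{(k)}=\Gamma_k/\Gamma_{N+1}$, we have $K^{(N)}\to K_0$ almost surely. The expected number of omitted points tends to $2\mathbb EK_0<a$. Fatou's lemma gives
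$$\liminf_N N\,\mathbb E(1-|C|)\ge2\mathbb E\Gamma_{K_0+1}.$$
This proves (S7).

*Regime (B).* Let $k=\lceil\alpha N\rceil-1$, and take the shorter of $[U_{(k+1)},1]$ and $[0,U_{(N-k)}]$. It omits $k<\alpha N$ points, and
$$\mathbb E(1-|C|)=\frac{k+1}{N+1}+\frac12\mathbb E\big|U_{(k+1)}-(1-U_{(N-k)})\big|.$$
By the same representation, $\sqrt N$ times the difference inside the absolute value converges in law to a centered normal with variance $2\alpha$. Fatou's lemma gives $\mathbb E(1-|C|)\ge\alpha+(\pi^{-1/2}-o(1))\sqrt{\alpha/N}$. Since $\pi^{-1/2}>1/2$, (S7) follows.

**Step 2: the survey.** Take $J$ strata with $N$ PSUs each, and let $I_c\equiv1$. The covariate is the stratum label. Each PSU has an independent uniform outcome shared by all its records, and an independent Poisson$(n)$ number of records. Split the records by fair coins, and give calibration records the weight $2/(JNn)$.

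The target $Q$ is uniform on $\{1,\dots,J\}\times(0,1)$. Each $P_c$ puts mass $1/(JN)$ on its own stratum, so $\kappa=1/N$. Moreover,
$$\delta\le\Big(\sum_c\mathbb EW_c^2\Big)^{1/2}=\sqrt{(1+2/n)/(JN)},$$
which tends to zero as $J\to\infty$. Let $C_j$ be the interval from Step 1 for stratum $j$.

For (a), the learner computes $C_j$ if it sees $N$ distinct training outcomes in stratum $j$, and uses $[0,1]$ otherwise. The score is the distance to this interval. By (S7) and the law of large numbers over strata, the fraction of positive calibration scores converges to a value below $\alpha$. Hence $\mathbb P(\widehat t_\alpha\le0)\to1$ as $J\to\infty$. The lower limit of the miscoverage is at least $(1-e^{-n/2})^N\mathbb E(1-|C|)$, which exceeds $\beta$ for large $n$.

For (b), let $P_U$ be uniform on the $JN$ pairs of stratum and outcome. By Poisson superposition, the shuffled file is conditionally an i.i.d. sample from $P_U$, of Poisson$(JNn)$ size. By (S7), the rule $j\mapsto C_j$ has $P_U$-miscoverage below $\alpha$ with probability tending to one. Since $L^*\le1$, we get $\mathbb EL^*(P_U,\alpha)\le1-\beta$ for large $J$. Under $Q$, every procedure has coverage at most $\mathbb E|\widehat C(X)|$. Combining these two inequalities proves (b). ∎

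## S6 Proof of Theorem 6

Write $g(\xi;x,y)=\mathbf 1\{y\notin\widehat C(x;\xi)\}$ and $b(x)=(b_c(x))_c$. We first show that, for fixed blocks, $\mathcal D_2$ and $x$,
$$\mathbb E\|b(x)\|_2^2\le9.\tag{S8}$$

Let $d_c=\sup_y|\mathbb E_\xi[\xi_c\,g(\xi;x,y)]|$. Fix points $y_1,\dots,y_M$ and a unit vector $v$. Let $S_0=0,S_1,\dots,S_M$ be the partial sums of the $v_c\xi_c$, taken in increasing order of $y_c$. Because $\widehat C(x;\xi)$ is an interval,
$$\sum_cv_c\,\mathbb E_\xi[\xi_c\,g(\xi;x,y_c)]=-\mathbb E_\xi\sum_{c:\,y_c\in\widehat C(x;\xi)}v_c\xi_c\le\mathbb E\big(\max_kS_k-\min_kS_k\big).$$
By Lévy's inequality, the right side is at most $2\mathbb E|S_M|\le2$. Taking suprema over $v$ and the $y_c$ gives $\|d\|_2\le2$.

Let $e_c$ be the largest deviation, over $y$, of the average defining $b_c$ from its mean. By symmetrization with independent signs $\epsilon_j$,
$$(\mathbb Ee_c^2)^{1/2}\le\frac2R\Big(\mathbb E\sup_y\Big|\sum_j\epsilon_j\xi_c^j\,g(\xi^j;x,y)\Big|^2\Big)^{1/2}.$$
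Split $g$ into the indicators of a lower and an upper half-line. Given the $\xi^j$, each of the two resulting sums is a partial sum of $R$ independent signs, in an order that does not depend on $y$. Lévy's inequality bounds the second moment of its absolute maximum by $2R$. Thus $\mathbb Ee_c^2\le32/R=1/M$. Since $b_c\le d_c+e_c$, the triangle inequality proves (S8).

For a uniform sign vector $\xi$, the used blocks $(B_c^{\xi_c})_c$ and the unused blocks $(B_c^{-\xi_c})_c$ form independent runs of the survey. Writing $\mu=\mu(\widehat C_\alpha)$ and $a=a(\widehat C_\alpha)$, we obtain
$$\mu-a=\mathbb E\sum_c\big(P_c^{-\xi_c}-P_c^{\xi_c}\big)g(\xi;\cdot)=\mathbb E\sum_c(P_c^--P_c^+)\{\xi_c\,g(\xi;\cdot)\}.$$
Averaging this identity over $\xi^1,\dots,\xi^R$ gives
$$|\mu-a|\le\mathbb E\sum_c(P_c^++P_c^-)b_c=2\,\mathbb E^*b_{c^*}(X^*).$$
Here $\mathbb E^*$ integrates over the data, the signs and a target $(c^*,X^*)$, the last with measure $\frac12(P_c^++P_c^-)$ on $\{c^*=c\}$. By Assumption 2, this defines a probability law. Under it the signs remain independent of the data and the target, so (S8) applies.

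By Cauchy–Schwarz, with $0/0=0$,
$$\kappa_{\rm att}\ge\frac12\,\mathbb E^*\frac{b_{c^*}(X^*)^2}{\|b(X^*)\|_2^2}\ge\frac{\{\mathbb E^*b_{c^*}(X^*)\}^2}{2\,\mathbb E^*\|b(X^*)\|_2^2}\ge\frac{(\mu-a)^2}{72}.$$
Lemma S1 gives $a\le\bar\alpha$, which completes the proof. ∎
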